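\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{Any learning curve is possible for target propagation\\ in the infinite width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The maximal update parameterization ($\mu$P) of target propagation initializes the readout of a width-$M$ network at scale $M^{-1/2}$, whereas that of backpropagation uses $M^{-1}$. We ask how much of training this large readout leaves to the random seed. For deep tanh networks trained by difference target propagation with linear feedback, we construct the infinite-width limit on every finite time interval. The limit is a stochastic process, and its learned kernel is random even when the initial outputs are given. Our main theorem shows that this process has full support: for generic inputs and arbitrary labels, the outputs stay close to any prescribed continuous curve with probability bounded away from zero as $M\to\infty$. In the chaotic phase, the probability that training starts by increasing the loss tends to $1/2$ with depth. A readout of scale $M^{-b}$ with $b>1/2$ restores a deterministic feature-learning limit, and following any other curve then has probability $\exp(-\Theta(M^{2b-1}))$ for typical hidden weights.
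\end{abstract}

\section{Introduction}

Infinite-width limits are useful because they make training predictable. In the neural tangent kernel (NTK) regime, the initial outputs determine the learning curve \citep{jacot}. Under the maximal update parameterization ($\mu$P) of backpropagation (BP), both the curve and the learned kernels are deterministic \citep{yang}, and wide networks are observed to behave consistently \citep{vyas}. This is one reason to expect hyperparameters tuned on one run to work on another.

\citet{iyk} derived $\mu$P for target propagation (TP) and its difference variant (DTP), and found an exception to the usual scaling. The readout must have entries of size $M^{-b_L}$ with $b_L=1/2$, a value that gives a kernel regime for BP but feature learning for (D)TP. The reason is that the feature update does not align with the initial readout, so their product has central-limit size. Their derivation covers one update, and they leave the existence of the later dynamics open.

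A sum of central-limit size is still random in the limit. At initialization this only gives a Gaussian output, as in the NTK regime. In DTP, however, the features keep moving and meet new directions of the readout, and the resulting outputs set the next targets. This suggests a question: \emph{given the data and the initial outputs, which learning curves can an infinitely wide DTP network follow?}

The answer is that it can follow all of them, to any accuracy. We prove the following.
\begin{itemize}
\item The DTP flow has an infinite-width limit at every depth $L\ge3$ and on every finite time interval (Theorem~\ref{thm:limit}). The limit solves an integral equation driven by a Gaussian field that is indexed by the output history.
\item For $b_L=1/2$, the support of the limit given the initial outputs consists of all continuous paths from that point (Theorem~\ref{thm:support}). In particular, the learned kernel does not self-average (Corollary~\ref{cor:kernel}).
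\item In the chaotic phase, the sign of the initial loss derivative becomes a fair coin as the depth grows (Theorem~\ref{thm:coin}).
\item For $b_L>1/2$, the features still move but the limit is deterministic. We find the order of the log-probability of every other curve (Theorem~\ref{thm:small}).
\end{itemize}

\section{Related Work}

\noindent{\bf Target propagation:}
\citet{lee} introduced DTP and showed that exact inverses give updates within $90^\circ$ of the negative gradient. \citet{meulemans} related TP to Gauss--Newton targets and showed that reconstruction training can give inefficient updates in non-invertible networks. \citet{ernoult} modified the feedback training to recover BP targets, and \citet{castiglione} gave a trust-region derivation. These works study the update direction for given weights. We study the law of the whole trajectory over the initialization.

\medskip\noindent{\bf Feature learning at infinite width:}
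The closest work is \citet{iyk}, whose feedback model and exponents we adopt. \citet{bordelon} derived a dynamical mean-field theory for feedback alignment and Hebbian rules. \citet{altrock} proved convergence, uniformly on compact input sets, for BP with general entrywise optimizers and finitely many steps. Like them, we represent initial weights by isonormal Gaussian maps. Both of these limits use a readout of order $1/M$ and are deterministic. For gradient descent, \citet{yang} showed that every nontrivial stable feature-learning limit starts from the zero function. To our knowledge, no earlier work constructs the limit of DTP or determines its support.

Our title echoes a theorem on GMRES by \citet{greenbaum}. There the problem is chosen to produce the curve. Here the problem is fixed and only the seed varies.

\section{Preliminaries}

Fix inputs $h_0=(x_1,\dots,x_N)\in\R^{M_0\times N}$, labels $y\in\R^N$, a horizon $T$ and a depth $L\ge3$. Put $D=L-1$ and $\phi=\tanh$. The network is
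\[
u_l=W_lh_{l-1},\quad h_l=\phi(u_l)\in\R^{M\times N}\quad(1\le l\le D),\qquad f=(W_Lh_D)^\top\in\R^N,
\]
and its loss is $\mathcal L=\frac12|y-f|^2$. We write $h_{l,n}$ for the $n$th column of $h_l$. Paths and fields carry the supremum norm.

\begin{ass}\label{ass}
We have $N\ge2$ and $|x_n|=1$. Every set of at most three inputs is linearly independent, and each input is non-orthogonal to at least one other input.
\end{ass}

We assume this throughout. If $M_0\ge3$, it holds for almost every choice of $N\ge2$ unit vectors. We call $z\in\R^N$ \emph{regular} if $z\ne0$ and $z_n\neq y_n$ for all $n$.

\subsection{Difference target propagation}

As in Appendix C of \citet{iyk}, the feedback is linear and minimizes the reconstruction loss. With ridgeless hidden feedback and a fixed ridge $\mu>0$ at the output, it is
\[
Q_l=h_{l-1}(h_l^\top h_l)^{-1}h_l^\top\quad(2\le l\le D),\qquad Q_L=\frac{h_Df}{|f|^2+\mu}.
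\]
Since $Q_lh_l=h_{l-1}$, the DTP targets with unit output step satisfy
\begin{equation}\label{eq:target}
\hat h_l-h_l=Q_{l+1}\cdots Q_L(y-f)^\top=h_l\,\Gamma(f),\qquad \Gamma(f):=\frac{f(y-f)^\top}{|f|^2+\mu}.
\end{equation}
The map $\Gamma:\R^N\to\R^{N\times N}$ is Lipschitz, and its Frobenius norm is bounded by a constant $R$.

\subsection{Parameterization}

The initial weights are independent centered Gaussians. Their variances are $\sigma_w^2$ in $W_1$, $\sigma_w^2/M$ in $W_2,\dots,W_D$, and $\sigma'^2/M^{2b_L}$ in $W_L$, where $\sigma_w,\sigma'>0$ and $b_L\ge1/2$. With the learning-rate exponents of \citet[Theorem 5.1]{iyk}, small steps give the flow
\begin{equation}\label{eq:flow}
\dot W_1=g_1h_0^\top,\qquad \dot W_l=\frac{g_lh_{l-1}^\top}{M}\quad(2\le l\le D),\qquad \dot W_L=\frac{(y-f)^\top h_D^\top}{M},
\end{equation}
where $g_l=\phi'(u_l)\circ(h_l\Gamma(f))$ and $\circ$ is the entrywise product. Their $\mu$P is the case $b_L=1/2$, selected by the condition $W_L(0)\Delta h_D=\Theta(1)$. We put $\sigma_M=\sigma'M^{1/2-b_L}$ and $\sigma=\lim_M\sigma_M$.

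The flow (\ref{eq:flow}) is defined for all weights and all times. Theorem~\ref{thm:limit} shows that the inverses defining $Q_l$ exist along it with probability tending to one.

\section{The infinite-width limit of DTP}

The hidden layers see the readout only through $\Gamma(f)$. We therefore replace $\Gamma(f(t))$ by a prescribed \emph{control} $A(t)$, and substitute the true output afterwards. Let $\cA$ be the set of measurable $A:[0,T]\to\R^{N\times N}$ with $|A|\le R$, identified when equal almost everywhere. Put
\[
d_t(A,A')=\max_{s\le t}\Big|\int_0^s(A-A')\Big|.
\]
The space $(\cA,d_T)$ is compact by the Arzel\`a--Ascoli theorem.

An isonormal process on a Hilbert space is a linear isometry into a space of centered Gaussian variables. Let $H_0=\R^{M_0}$. For $l\ge1$, let $H_l=L^2(\Omega_l)$, where the probability space $\Omega_l$ is generated by an isonormal process on $H_{l-1}$. Let $W_l^0:H_{l-1}\to H_l$ be $\sigma_w$ times that process. A point of $\Omega_l$ represents a neuron. Define features $h_{l,n}(t;A)=\phi(u_{l,n}(t))\in H_l$ by $h_{0,n}=x_n$ and
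\begin{equation}\label{eq:open}
\begin{aligned}
u_{l,n}(t)&=W_l^0h_{l-1,n}(t)+\sum_k\int_0^t g_{l,k}(s)\ip{h_{l-1,k}(s)}{h_{l-1,n}(t)}\,ds,\\
g_{l,k}(s)&=\phi'(u_{l,k}(s))\sum_m h_{l,m}(s)A_{mk}(s).
\end{aligned}
\end{equation}
The initial readout is represented by an isonormal process $\xi$ on $H_D$. All probabilities in the limit refer to $\xi$. Set
\[
K_l(t,s;A)_{nm}=\ip{h_{l,n}(t;A)}{h_{l,m}(s;A)},\qquad Z(t,A)_n=\xi\big(h_{D,n}(t;A)\big).
\]

\begin{thm}[Limit dynamics]\label{thm:limit}
The field $Z$ has a continuous version on $[0,T]\times\cA$. Almost surely, the equation
\begin{equation}\label{eq:limit}
f(t)=\sigma Z\big(t,\Gamma(f)\big)+\int_0^tK_D\big(t,s;\Gamma(f)\big)\,(y-f(s))\,ds
\end{equation}
has a unique continuous solution, where $\Gamma(f)$ denotes the control $s\mapsto\Gamma(f(s))$. As $M\to\infty$, the output $f^M$ and the kernels $h_l(t)^\top h_l(s)/M$ of (\ref{eq:flow}) converge jointly in law, in the uniform topology, to $f$ and $K_l(\cdot,\cdot\,;\Gamma(f))$. With probability tending to one, $h_2,\dots,h_D$ have full column rank throughout $[0,T]$.
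\end{thm}

\noindent{\it Sketch of the proof.}
For a fixed control, the features are independent of the readout. Chaining makes their convergence uniform over $\cA$, so we may insert a control that depends on the readout. Uniqueness needs a Lipschitz bound on $Z$, which comes from chaining its derivative. Appendix~\ref{app:limit} gives the proof.

\section{Learning curves of DTP}

\subsection{Every curve occurs under $\mu$P}

For $b_L=1/2$, the initial output $f(0)$ is a nondegenerate Gaussian vector and a linear function of $\xi$. Gaussian conditioning thus defines the law of $f$ given $f(0)=z$ for every $z$.

\begin{thm}[Full support]\label{thm:support}
Let $b_L=1/2$. For every regular $z$, the law of $f$ given $f(0)=z$ has support
\[
\{p\in C([0,T];\R^N):p(0)=z\}.
\]
Consequently, for every $p\in C([0,T];\R^N)$ and every $\varepsilon>0$,
\begin{equation}\label{eq:any}
\liminf_{M\to\infty}\ \PP\Big(\max_{t\le T}|f^M(t)-p(t)|<\varepsilon\Big)>0 .
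\end{equation}
Inequality (\ref{eq:any}) also holds for $\mu=0$.
\end{thm}

For example, with non-vanishing probability a wide network nearly fits $y$, then moves to $-y$ and stays there until time $T$. Gradient flow cannot do this at any width, since its loss is monotone. In the NTK limit, the conditional support is a single curve.

\begin{cor}[The learned kernel is random]\label{cor:kernel}
Let $b_L=1/2$ and let $z$ be regular. For all small $t>0$, the law of $K_1(t,t;\Gamma(f))$ given $f(0)=z$ is not a point mass.
\end{cor}

\noindent{\it Sketch of the proof.}
As in the support theorem of \citet{stroock}, it suffices to steer (\ref{eq:limit}) with deterministic vectors in place of the noise. Unlike Brownian noise, the readout is drawn once and must serve for all times. The features must therefore never repeat. This follows from an irreversibility of DTP: for $v\perp y$,
\begin{equation}\label{eq:irrev}
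v^\top\Gamma(f)v=-\frac{(v\cdot f)^2}{|f|^2+\mu}\le0,
\end{equation}
whereas a first-layer feature can return to an earlier value only if an integral of this quantity vanishes. The next layer turns pairwise independence into independence of the whole continuum of features. A readout can then fit any path when the control is fixed, and a fixed-point argument makes the control agree with the path. See Appendix~\ref{app:support}.

\subsection{Ascent in deep networks}

The probability in (\ref{eq:any}) can be very small. The next result shows that an increasing loss need not be rare. Without biases, the chaotic phase of a tanh network is $\sigma_w>1$ \citep{poole}.

\begin{thm}[Initial ascent]\label{thm:coin}
Let $b_L=1/2$. For every $L\ge3$, the limit $\pi_L=\lim_{M\to\infty}\PP(\dot{\mathcal L}(0)>0)$ exists and lies in $(0,1)$. If $\sigma_w>1$, then
\[
\lim_{L\to\infty}\pi_L=\tfrac12 .
\]
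Both statements remain true if only $W_1$ is trained.
\end{thm}

The last statement concerns the sign of the inner product between the update of $W_1$ and its gradient, so it does not depend on any learning rate.

\medskip\noindent{\it Sketch of the proof.}
Given $f(0)$, the vector $\dot f(0)$ is Gaussian. The part of $\dot h_D$ inside the span of the initial features contributes to its mean, and the orthogonal part gives its covariance. With depth, the first part stays bounded and the second grows exponentially. See Appendix~\ref{app:coin}.

\subsection{A smaller readout}

For $b_L>1/2$ we have $\sigma=0$, so (\ref{eq:limit}) has a deterministic solution $\bar f$. Write $\PP_L$ for probability over $W_L(0)$ with the other initial weights fixed.

\begin{thm}[Probability of other curves]\label{thm:small}
Let $b_L>1/2$. If $y\neq0$, the limiting first-layer features differ from their initial values for all small $t>0$. For every continuous $p$ and $0<\varepsilon<\|p-\bar f\|$, there are $c,C>0$ such that, with probability tending to one over the hidden initial weights,
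\[
\exp(-CM^{2b_L-1})\le\PP_L\big(\|f^M-p\|<\varepsilon\big)\le\exp(-cM^{2b_L-1}).
\]
\end{thm}

The proof is in Appendix~\ref{app:small}. With a fixed output ridge, feature learning therefore does not require $b_L=1/2$. What that exponent adds is the term $\sigma Z$ in (\ref{eq:limit}), and this term is the only source of randomness in the limit.

\section{Conclusion}

The $\mu$P of DTP has well-defined infinite-width dynamics, but the data and the initial outputs exclude no continuous learning curve. The condition $W_L(0)\Delta h_D=\Theta(1)$ preserves a deterministic signal in BP and a Gaussian field in DTP. If reproducibility across seeds is wanted, our results favor a smaller readout with a fixed output ridge.

\paragraph{Limitation and future direction.}
We treat tanh networks with scalar output, a fixed full batch, and noise-free linear feedback at its optimum. We do not quantify the dependence of (\ref{eq:any}) on $N$, so there is no conflict with the learning-rate transfer that \citet{iyk} observed in shallow networks with many samples. Our horizons are finite. Whether the solution of (\ref{eq:limit}) converges to $y$ almost surely as $t\to\infty$ remains open.

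\begin{thebibliography}{99}
\bibitem[Altrock and Dereich(2026)]{altrock} F. Altrock and S. Dereich. Maximal-update limits of neural networks: Operator representations, sample path regularity and uniform coupling bounds. arXiv:2612.28452, 2026.
\bibitem[Bogachev(1998)]{bogachev} V. I. Bogachev. \emph{Gaussian Measures}. AMS, 1998.
\bibitem[Bordelon and Pehlevan(2023)]{bordelon} B. Bordelon and C. Pehlevan. The influence of learning rule on representation dynamics in wide neural networks. \emph{ICLR}, 2023.
\bibitem[Castiglione et~al.(2026)]{castiglione} G. Castiglione, C. Buckley, and I. Simpson. Trust your targets: Is target propagation block-diagonal Gauss-Newton? arXiv:2610.26283, 2026.
\bibitem[Cybenko(1989)]{cybenko} G. Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 2, 1989.
\bibitem[Ernoult et~al.(2022)]{ernoult} M. Ernoult et al. Towards scaling difference target propagation by learning backprop targets. \emph{ICML}, 2022.
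\bibitem[Greenbaum et~al.(1996)]{greenbaum} A. Greenbaum, V. Pt\'ak, and Z. Strako\v{s}. Any nonincreasing convergence curve is possible for GMRES. \emph{SIAM J. Matrix Anal. Appl.}, 17, 1996.
\bibitem[Ishikawa et~al.(2024)]{iyk} S. Ishikawa, R. Yokota, and R. Karakida. Local loss optimization in the infinite width: Stable parameterization of predictive coding networks and target propagation. arXiv:2411.02001, 2024.
\bibitem[Jacot et~al.(2018)]{jacot} A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}, 2018.
\bibitem[Lee et~al.(2015)]{lee} D.-H. Lee, S. Zhang, A. Fischer, and Y. Bengio. Difference target propagation. \emph{ECML PKDD}, 2015.
\bibitem[Meulemans et~al.(2020)]{meulemans} A. Meulemans, F. Carzaniga, J. Suykens, J. Sacramento, and B. Grewe. A theoretical framework for target propagation. \emph{NeurIPS}, 2020.
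\bibitem[Poole et~al.(2016)]{poole} B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. \emph{NeurIPS}, 2016.
\bibitem[Stroock and Varadhan(1972)]{stroock} D. W. Stroock and S. R. S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. \emph{Proc. Sixth Berkeley Symposium}, vol.~III, 1972.
\bibitem[Vyas et~al.(2023)]{vyas} N. Vyas et al. Feature-learning networks are consistent across widths at realistic scales. \emph{NeurIPS}, 2023.
\bibitem[Yang and Hu(2021)]{yang} G. Yang and E. J. Hu. Feature learning in infinite-width neural networks. \emph{ICML}, 2021.
\end{thebibliography}

\appendix
\section*{Appendices}

\section{Construction of the limit}\label{app:limit}

Constants $C$ do not depend on $M$ or on the control.

\subsection{Gaussian tools}

Let $h$ be a Lipschitz map from a compact metric space $S$ into the unit ball of a separable Hilbert space. Suppose that the logarithm of the $\epsilon$-covering number of $S$ is at most $C/\epsilon$. For an isonormal $\xi$ and a vector $a$, put $Y=\xi(h(\cdot))$ and $Y_a=\ip a{h(\cdot)}$. We use the following standard facts \citep{bogachev}.
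\begin{itemize}
\item[(G1)] (Dudley.) $Y$ has a continuous version with $\E\|Y\|\le C'$, whose modulus of continuity at scale $\delta$ has mean at most $C'\sqrt\delta$. The constant $C'$ depends only on $C$ and the Lipschitz constant of $h$.
\item[(G2)] (Cameron--Martin.) The support of $Y$ in $C(S)$ is the closure of the linear space $\{Y_a\}$. Moreover, $\PP(\|Y-Y_a\|\le\delta)\ge e^{-\|a\|^2/2}\,\PP(\|Y\|\le\delta)$.
\item[(G3)] (Concentration.) $\PP(\|Y\|\ge\E\|Y\|+s)\le e^{-s^2/2}$ for $s\ge0$.
\end{itemize}
The covering bound holds for $\cA$, because the primitives of controls form a bounded set of $R$-Lipschitz functions of one variable. It persists under products with intervals and finite sets.

\subsection{The controlled network}

Equation (\ref{eq:open}) also describes the controlled network of width $M$. In that case $\Omega_l=\{1,\dots,M\}$ has the uniform measure and $W^0_l=W_l(0)$. We mark these objects by a superscript $M$. We work on the event
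\[
\mathcal E_M=\{\|W_l(0)\|_{\rm op}\le3\sigma_w\text{ for }2\le l\le D\},
\]
whose probability tends to one. For $l\ge2$ we have $\|W_l^0h\|_p\le C\|h\|_2$, where $p=2$ at finite width and $p\in\{2,4\}$ at infinite width. Only these values of $p$ are used below.

Define $V_l(t)=\int_0^t\sum_kg_{l,k}h_{l-1,k}\,ds$, an $H_{l-1}$-valued function on $\Omega_l$. Then
\[
u_{l,n}=W_l^0h_{l-1,n}+\ip{V_l}{h_{l-1,n}},
\]
so the features are functions of $V=(V_1,\dots,V_D)$. Equation (\ref{eq:open}) becomes
\[
\dot V=B(V)[A(t)],\qquad V(0)=0,
\]
where $B(V)[E]$ is linear in the matrix $E$. Put $\|V\|_p=\sum_l\|V_l\|_{L^p(\Omega_l;H_{l-1})}$. Since $\|B(V)[E]\|_\infty\le C|E|$, we may restrict $V$ to the convex set $\mathcal V=\{\|V\|_\infty\le CRT\}$.

\begin{lem}\label{lem:lip}
Equation (\ref{eq:open}) has a unique solution, and
\[
\|V(t;A)-V(t';A')\|_p+\|h_{l,n}(t;A)-h_{l,n}(t';A')\|_p\le C\big(|t-t'|+d_t(A,A')\big).
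\]
\end{lem}
\begin{proof}
For $V,V'\in\mathcal V$ we have $\|u_{l,n}-u'_{l,n}\|_p\le C\|h_{l-1,n}-h'_{l-1,n}\|_2+\|V_l-V_l'\|_p$. By induction on $l$, the maps $u_l$, $h_l$ and $B$ are Lipschitz on $\mathcal V$ in $L^p$. Picard iteration gives a unique solution, which is Lipschitz in time. For two controls,
\[
V(t)-V'(t)=\int_0^t\big(B(V)-B(V')\big)[A']\,ds+\int_0^tB(V)[A-A']\,ds .
\]
The map $s\mapsto B(V(s))$ is bounded and Lipschitz, so integration by parts bounds the last term by $Cd_t(A,A')$. Gr\"onwall's inequality finishes the proof.
\end{proof}

\begin{lem}\label{lem:lln}
The inner products $\ip{h^M_{l,n}(t;A)}{h^M_{l,m}(s;A')}$ converge in probability to their infinite-width counterparts, uniformly in $(t,s,A,A')$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:lip} and compactness, we may fix $(t,s,A,A')$. On a grid containing $t$ and $s$, use the Euler scheme $V^{j+1}=V^j+B(V^j)[\int_{t_j}^{t_{j+1}}A]$, and likewise for $A'$. Its error is at most $C$ times the mesh at every width. It therefore suffices to treat a fixed grid.

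Consider the Gram matrix of all features of layer $l$, over grid times, inputs and both controls. The lower layers are independent of $W_l(0)$. Conditionally on them, the neurons of layer $l$ receive i.i.d.\ Gaussian vectors whose covariance is $\sigma_w^2$ times the Gram matrix of layer $l-1$. The features of a neuron are a bounded continuous function of its Gaussian vector and of that Gram matrix. The entries of the new Gram matrix thus have conditional variance $O(1/M)$. Their conditional means are continuous functions of the previous Gram matrix, and the same functions give the infinite-width recursion. Induction on $l$ proves the claim.
\end{proof}

By Lemma~\ref{lem:lip} and (G1), $Z$ has a continuous version. The modulus in (G1) is too weak for uniqueness, so we improve it.

\begin{lem}\label{lem:zlip}
Almost surely, there is $\Lambda<\infty$ such that for all $t,A,A'$,
\begin{equation}\label{eq:zlip}
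|Z(t,A)-Z(t,A')|\le\Lambda\int_0^t|A-A'|\,ds .
\end{equation}
\end{lem}
\begin{proof}
Let $\Psi(V)$ be $u_{l,n}$, $h_{l,n}$, or $B(V)[E]$ with $|E|\le1$. Let $\partial\Psi(V)v$ be its derivative in the direction $v$, as given by the chain rule. For instance,
\[
\partial u_{l,n}v=W_l^0(\partial h_{l-1,n}v)+\ip{V_l}{\partial h_{l-1,n}v}+\ip{v_l}{h_{l-1,n}},\qquad
\partial h_{l,n}v=\phi'(u_{l,n})\,\partial u_{l,n}v .
\]
The function $\phi$ and its first three derivatives are bounded. Induction on $l$, with H\"older's inequality for each product of two increments, gives on $\mathcal V$
\begin{equation}\label{eq:der}
\begin{gathered}
\|\partial\Psi(V)v\|_p\le C\|v\|_p,\qquad
\|(\partial\Psi(V)-\partial\Psi(V'))v\|_2\le C\|V-V'\|_4\|v\|_4,\\
\|\Psi(V')-\Psi(V)-\partial\Psi(V)(V'-V)\|_2\le C\|V'-V\|_4^2 .
\end{gathered}
\end{equation}
For a matrix unit $E$ and $s\le t$, let $v(t)=v(t,s;A)$ solve
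\[
\dot v=\partial B(V(t))[A(t)]\,v,\qquad v(s)=B(V(s))[E].
\]
By (\ref{eq:der}) and Gr\"onwall's inequality, $v$ is bounded in $L^4$ and Lipschitz in $(t,s)$.

It is also Lipschitz in $A$, from $d_T$ to $L^2$. Indeed, $v(t)-v'(t)$ is the difference of the initial values plus
\[
\int_s^t\partial B(V')[A'](v-v')+\int_s^t\big(\partial B(V)-\partial B(V')\big)[A']v+\int_s^t\partial B(V)[A-A']v .
\]
The initial difference and the second integral are at most $Cd_T(A,A')$ in $L^2$, by (\ref{eq:der}) and Lemma~\ref{lem:lip}. The same estimates show that $\tau\mapsto\partial B(V(\tau))[\cdot]v(\tau)$ is Lipschitz in $L^2$. Integration by parts then gives the same bound for the third integral, and Gr\"onwall's inequality absorbs the first.

Hence $J(t,s;A)[E]:=\partial h_D(V(t))\,v(t,s;A)$ is bounded and Lipschitz in $(t,s,A)$, with values in $H_D^N$. Extend it linearly in $E$. By (G1), $\xi(J)$ has a continuous, hence bounded, version.

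Put $A_\lambda=A+\lambda(A'-A)$. The map $\lambda\mapsto V(t;A_\lambda)$ is Lipschitz in $L^4$. By the remainder bound in (\ref{eq:der}), it is differentiable in $L^2$ and its derivative solves the linearized equation. Variation of constants gives
\[
h_D(t;A')-h_D(t;A)=\int_0^1\!\!\int_0^tJ(t,s;A_\lambda)[A'(s)-A(s)]\,ds\,d\lambda .
\]
The isometry $\xi$ commutes with these integrals. This proves (\ref{eq:zlip}) almost surely for each $(t,A,A')$, with $\Lambda=C\|\xi(J)\|$. We take a countable set of triples that is dense for the $L^1$ metric on controls, and conclude by continuity.
\end{proof}

\subsection{Proof of Theorem \ref{thm:limit}}

For continuous fields $Y$ and $K$, consider the equation
\begin{equation}\label{eq:gen}
f(t)=Y(t,\Gamma(f))+\int_0^tK(t,s;\Gamma(f))(y-f(s))\,ds .
\end{equation}

\begin{lem}\label{lem:stab}
If $Y$ satisfies (\ref{eq:zlip}), then (\ref{eq:gen}) with $K=K_D$ has a unique continuous solution $f$. Let $f'$ be any continuous solution for continuous data $(Y',K')$ with $\|Y'-Y\|+\|K'-K_D\|\le\delta\le1$. Then $\|f'-f\|\le C\delta$, where $C$ may depend on $\Lambda$ and $\|Y\|$.
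\end{lem}
\begin{proof}
The fields are bounded, so Gr\"onwall's inequality bounds all solutions and the Picard iterates. For two bounded paths $q,q'$, the right sides with data $(Y,K_D)$ differ at time $t$ by at most $C\int_0^t|q-q'|$, by (\ref{eq:zlip}) and Lemma~\ref{lem:lip}. This gives existence and uniqueness. It also gives $|f(t)-f'(t)|\le C\delta+C\int_0^t|f-f'|$, and the last claim follows.
\end{proof}

Lemmas~\ref{lem:zlip} and~\ref{lem:stab} show that (\ref{eq:limit}) is well posed. At finite width, $\xi^M(h)=W_L(0)h/\sigma_M$ is an isonormal process independent of the hidden initial weights. Put $Z^M=\xi^M(h_D^M)$. Integrating the equation for $W_L$ shows that $f^M$ solves (\ref{eq:gen}) with data $(\sigma_MZ^M,K_D^M)$.

Conditionally on hidden weights in $\mathcal E_M$, (G1) applies to $Z^M$ with constants independent of $M$. Hence $Z^M$ is tight. By Lemma~\ref{lem:lln}, its conditional covariances converge, and $K_l^M\to K_l$ uniformly in probability. Thus $(Z^M,(K_l^M)_l)$ converges in law to $(Z,(K_l)_l)$.

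On $\mathcal E_M$, equation (\ref{eq:gen}) bounds the norm and the modulus of continuity of $f^M$ in terms of those of $Z^M$. So $f^M$ is tight as well. Equation (\ref{eq:gen}) is preserved under uniform limits of $(f,Y,K)$. Every joint limit point therefore solves (\ref{eq:limit}), and uniqueness gives the stated convergence.

Finally, $K_l(t,t;A)$ is positive definite for all $(t,A)$, by the remark after Lemma~\ref{lem:dense}. Compactness and Lemma~\ref{lem:lln} give the rank statement. \qed

\section{Support of the limit}\label{app:support}

\subsection{Independence of the features}

We use an elementary fact. For nonzero, pairwise non-parallel vectors $x_m$, each of the families
\begin{equation}\label{eq:ridge}
\{\sign(w\cdot x_m)\}_m,\qquad\{\phi(w\cdot x_m)\}_m,\qquad\{\phi'(w\cdot x_m)\}_m
\end{equation}
is linearly independent as functions of $w$ off the hyperplanes $x_m^\perp$. For the first, cross one hyperplane at a time. The second reduces to the first by scaling $w$. For the third, let $w$ tend to infinity along a generic ray in one hyperplane.

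A first-layer neuron is a weight vector $w\sim\mathcal N(0,\sigma_w^2I)$. It moves according to
\[
\dot w=F(w,A(t)),\qquad F(w,E)=\sum_{m,k}E_{mk}\,\phi(w\cdot x_m)\,\phi'(w\cdot x_k)\,x_k .
\]
The flow maps $\Phi_{s,t}$ are homeomorphisms with $|\Phi_{s,t}(w)-w|\le C(t-s)$, and $h_{1,n}(t)=\phi(x_n\cdot\Phi_{0,t}(w))$. For a rank-one matrix,
\begin{equation}\label{eq:rank1}
x_n\cdot F(w,zr^\top)=\Big(\sum_mz_m\phi(w\cdot x_m)\Big)\Big(\sum_kr_k\,(x_k\cdot x_n)\,\phi'(w\cdot x_k)\Big).
\end{equation}
Suppose that $z\ne0$ and that $r_k(x_k\cdot x_n)\ne0$ for some $k$. Both factors are then nonzero analytic functions by (\ref{eq:ridge}), so (\ref{eq:rank1}) does not vanish identically.

Call a family of vectors \emph{separated} if any two members with distinct indices are linearly independent. The next proof adapts the saturation argument of \citet{cybenko}.

\begin{lem}\label{lem:dense}
Fix $A\in\cA$ and $S=I\times\{1,\dots,N\}$, where $I$ is $[0,T]$ or a single time. For $\alpha=(t,n)\in S$, write $h_l(\alpha)=h_{l,n}(t;A)$. If $h_1$ is separated on $S$, then for $2\le l\le D$ the functions $\ip a{h_l(\cdot)}$, $a\in H_l$, are dense in $C(S)$.
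\end{lem}
\begin{proof}
Density implies separation, so it suffices to derive density at layer $l$ from separation at layer $l-1$. By the Hahn--Banach theorem, we must show that a finite signed measure $\nu$ with $\int h_l\,d\nu=0$ is zero.

The process $G=W_l^0h_{l-1}(\cdot)$ on $\Omega_l$ is Gaussian and continuous, and $|u_l-G|\le C$. Each $G(\alpha)$ has positive variance. Hence almost every sample path $G_0$ lies in the support of $G$ and vanishes only on a $|\nu|$-null set. Fix such a path. The support is a linear space, so $\|G-\lambda G_0\|\le1$ has positive probability for every $\lambda$. Since $\int\phi(u_l)\,d\nu=0$ almost surely, there is a function $\psi_\lambda$ with
\[
|\psi_\lambda|\le C+1,\qquad\int\phi(\lambda G_0+\psi_\lambda)\,d\nu=0 .
\]
Letting $\lambda\to\infty$ gives $\int\sign G_0\,d\nu=0$.

Let $e=h_{l-1}/\|h_{l-1}\|_2$, and write $\frac2\pi\arcsin\rho=\sum_{k\text{ odd}}\beta_k\rho^k$, where the $\beta_k$ are positive and summable. Then
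\[
0=\E\Big(\int\sign G\,d\nu\Big)^2=\iint\tfrac2\pi\arcsin\ip{e(\alpha)}{e(\alpha')}\,d\nu\,d\nu=\sum_{k\text{ odd}}\beta_k\Big\|\int e^{\otimes k}d\nu\Big\|^2 .
\]
So the difference of push-forward measures $e_*\nu-(-e)_*\nu$ annihilates every product of an odd number of continuous linear functionals. It annihilates even products by symmetry. Its support is compact, so it is zero by the Stone--Weierstrass theorem. By separation, $e$ is injective and $e(S)\cap(-e(S))=\emptyset$. Hence $\nu=0$.
\end{proof}

\noindent{\bf Remark.}
Along a generic ray $\lambda w$, the feature $h_{1,n}(t)$ tends to $\sign(w\cdot x_n)$. By (\ref{eq:ridge}), the first-layer features at a single time are linearly independent. The lemma then shows that $K_l(t,t;A)$ is positive definite for every $l\ge1$.

\subsection{The features do not return}

\begin{lem}\label{lem:return}
Let $z$ be regular. Among continuous paths starting at $z$, there is a dense set of paths $p$ with the following property. For some $\delta>0$, the family $h_1(\cdot\,;A)$ is separated on $[0,T]\times\{1,\dots,N\}$ for every $A$ in
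\[
\cU=\{A\in\cA:|A(t)-\Gamma(p(t))|\le\delta\text{ for almost every }t\}.
\]
\end{lem}
\begin{proof}
For each $n$, choose $n'\ne n$ with $x_n\cdot x_{n'}\ne0$. Choose a unit vector $v_n\in\R^N$ supported on $\{n,n'\}$ with $v_n\cdot y=0$. Consider piecewise linear paths from $z$ such that
\begin{itemize}
\item[(a)] $p(t)\ne0$ and $(p_n(t),p_{n'}(t))\ne(y_n,y_{n'})$ for all $t$ and $n$;
\item[(b)] each function $v_n\cdot p(t)$ has finitely many zeros.
\end{itemize}
The sets excluded in (a) are affine subspaces of codimension at least two, and they do not contain $z$. Given one vertex, it therefore suffices to choose the next outside finitely many hyperplanes. So these paths are dense. Fix one of them.

Suppose that $A\in\cU$ and that $h_{1,n}(t)$ and $h_{1,m}(s)$ are linearly dependent, with $(t,n)\neq(s,m)$. By continuity, the dependence holds at every $w$. Limits along rays show that $m=n$ and that the two features are equal. We may assume $s<t$. Since $\phi$ is injective and $\Phi_{0,s}$ is onto,
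\begin{equation}\label{eq:return}
x_n\cdot\Phi_{s,t}(w)=x_n\cdot w\qquad\text{for all }w.
\end{equation}
We show that this is impossible for small $\delta$.

\smallskip\noindent{\bf (i) Short intervals.}
By (a) and (\ref{eq:rank1}), each pair $(s,n)$ has a point $w$ with $x_n\cdot F(w,\Gamma(p(s)))\ne0$. By compactness of $[0,T]$, we can choose $w$ so that the absolute value is at least a constant $\kappa>0$. Uniformly in $w$ and $A\in\cU$,
\[
x_n\cdot(\Phi_{s,t}(w)-w)=(t-s)\big[x_n\cdot F(w,\Gamma(p(s)))+O(\delta+t-s)\big].
\]
Hence there is $\ell\in(0,T)$ such that (\ref{eq:return}) fails whenever $\delta\le\ell$ and $t-s\le\ell$.

\smallskip\noindent{\bf (ii) Long intervals.}
Let $t-s\ge\ell$, put $\bar A=\int_s^tA$, and take $k\in\{n,n'\}$. Let $\omega\perp x_k$ satisfy $\omega\cdot x_m\ne0$ for all $m\ne k$. Start a neuron at time $s$ from $\lambda\omega+\theta_0x_k$. As $\lambda\to\infty$, the field $F(\lambda\omega+\cdot\,,E)$ converges uniformly on bounded sets. By Gr\"onwall's inequality, the trajectory minus $\lambda\omega$ converges to $\theta(\tau)x_k$, where
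\[
\dot\theta=\Big(\sum_{m\ne k}\sign(\omega\cdot x_m)A_{mk}+\phi(\theta)A_{kk}\Big)\phi'(\theta),\qquad\theta(s)=\theta_0 .
\]
Since $x_n\cdot x_k\ne0$, equation (\ref{eq:return}) gives $\theta(t)=\theta(s)$. We divide by $\phi'(\theta)$ and integrate to obtain
\[
\sum_{m\ne k}\sign(\omega\cdot x_m)\bar A_{mk}+\int_s^t\phi(\theta)A_{kk}\,d\tau=0 .
\]
The displacement $\theta-\theta_0$ is bounded. Letting $\theta_0\to\pm\infty$ therefore shows that $\bar A_{kk}=0$ and that the sum vanishes for every admissible $\omega$. By Assumption~\ref{ass}, the projections of the $x_m$, $m\ne k$, onto $x_k^\perp$ are nonzero and pairwise non-parallel. By (\ref{eq:ridge}), the whole $k$th column of $\bar A$ is zero. This holds for $k=n$ and $k=n'$, so $\bar Av_n=0$.

On the other hand, (\ref{eq:irrev}), (b) and compactness give $\kappa'>0$ such that $\int v_n^\top\Gamma(p)v_n\le-\kappa'$ over every interval of length at least $\ell$, for every $n$. If $\delta<\kappa'/T$, then $v_n^\top\bar Av_n<0$, a contradiction.
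\end{proof}

\subsection{Steering with a fixed readout}

For $a\in H_D$, put $Z_a(t,A)_n=\ip a{h_{D,n}(t;A)}$. This field satisfies (\ref{eq:zlip}) by Lemma~\ref{lem:lip}. Let $f_a$ be the solution of (\ref{eq:gen}) with data $(Z_a,K_D)$.

Approximation for the single control $\Gamma(p)$ does not show that $f_a$ is near $p$, because the constant in Lemma~\ref{lem:stab} grows with $\|a\|$. We instead approximate for all nearby controls and use a fixed point.

\begin{prop}\label{prop:steer}
Let $p$ be continuous with $z=p(0)$ regular, and let $\varepsilon>0$. There is $a\in H_D$ with $f_a(0)=z$ and $\|f_a-p\|\le\varepsilon$.
\end{prop}
\begin{proof}
By density, we may take $p$ and $\cU$ from Lemma~\ref{lem:return}. The set $\cU$ is closed in $\cA$, since it is defined by a Lipschitz bound on the primitive of $A-\Gamma(p)$. Let $\mathcal P$ be the closed ball of radius $\varepsilon$ about $p$ in $C([0,T];\R^N)$. After decreasing $\varepsilon$, we have $\Gamma(q)\in\cU$ for all $q\in\mathcal P$.

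Let $H^z$ be the affine space of $a\in H_D$ with $\ip a{h_{D,n}(0)}=z_n$ for all $n$. For each $A\in\cU$, the paths $Z_a(\cdot,A)$ with $a\in H^z$ are dense among paths starting at $z$. Indeed, Lemma~\ref{lem:dense} gives an approximating $a\in H_D$. The initial features are independent, so adding a small combination of them moves $a$ into $H^z$.

For $q\in\mathcal P$, define
\[
m_q(t)=\int_0^tK_D(t,s;\Gamma(q))(y-q(s))\,ds .
\]
These paths start at zero and are uniformly Lipschitz. The closure $\mathcal K$ of $\{(\Gamma(q),m_q):q\in\mathcal P\}$ is thus a compact subset of $\cU\times C([0,T];\R^N)$. By the previous paragraph, it is covered by the open sets
\[
\{(A,m):\|Z_a(\cdot,A)+m-p\|<\varepsilon\},\qquad a\in H^z .
\]
Take a finite subcover, indexed by vectors $a_j$, and a subordinate partition of unity $(\psi_j)$ on $\mathcal K$. Define
\[
a(q)=\sum_j\psi_j(\Gamma(q),m_q)\,a_j\in H^z,\qquad \mathcal T(q)=Z_{a(q)}(\cdot,\Gamma(q))+m_q .
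\]
Since $Z_a$ is linear in $a$ and balls are convex, $\mathcal T$ maps $\mathcal P$ into itself. It is continuous. Its range is uniformly Lipschitz, because $a(q)$ is bounded. Schauder's theorem gives $q\in\mathcal P$ with $\mathcal T(q)=q$. This is (\ref{eq:gen}) with $Y=Z_{a(q)}$, so $q=f_{a(q)}$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:support} and Corollary \ref{cor:kernel}}

Let $\Pi_l$ be the orthogonal projection onto the span of the initial features of layer $l$. Let $a_0$ be the unique element of $H^z$ in the range of $\Pi_D$. Given $f(0)=z$, the field $\sigma Z$ has the law of
\[
Z_{a_0}+\sigma\,\xi\big((I-\Pi_D)h_D\big).
\]
This field differs from $\sigma Z$ by $Z_b$ for a random vector $b$, so it satisfies (\ref{eq:zlip}). For $a\in H^z$ we have $\Pi_D(a-a_0)=0$, so $Z_a$ lies in its support by (G2). By Lemma~\ref{lem:stab}, $f_a$ lies in the conditional support of $f$. Proposition~\ref{prop:steer} now gives the first claim.

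The vector $f(0)$ has a positive density, and almost every point is regular. So every nonempty open ball of paths has positive probability under the law of $f$. Theorem~\ref{thm:limit} and the portmanteau theorem give (\ref{eq:any}).

For $\mu=0$, we may perturb $p$ and decrease $\varepsilon$ so that $|p(t)|\ge2\varepsilon$ for all $t$, since $N\ge2$. Replace the denominator of $\Gamma$ by $\max(|f|^2,\varepsilon^2)$. The arguments so far use only that $\Gamma(f)$ is bounded, Lipschitz, and a continuous positive multiple of $f(y-f)^\top$. Hence (\ref{eq:any}) holds for the modified flow. On the event in (\ref{eq:any}), the two flows coincide. \qed

\medskip
For the corollary, put $\gamma(E)=2\,\E_w[(\phi\phi')(w\cdot x_1)\;x_1\cdot F(w,E)]$. Uniformly in $A$,
\[
K_1(t,t;A)_{11}=K_1(0,0)_{11}+\int_0^t\gamma(A(s))\,ds+O(t^2).
\]
Let $e_1$ be the first basis vector of $\R^N$. Then $\gamma(e_1e_1^\top)=2\,\E_w[(\phi\phi')(w\cdot x_1)^2]>0$, and $\Gamma(\lambda e_1)\to-e_1e_1^\top$ as $\lambda\to\infty$. Fix $\lambda$ with $\gamma(\Gamma(\lambda e_1))\ne0$, and note that $\Gamma(y)=0$.

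Take two paths from $z$ that equal $y$ and $\lambda e_1$, respectively, from time $t^2$ on. Their kernel entries at time $t$ differ by $t\gamma(\Gamma(\lambda e_1))+O(t^2)$, which is nonzero for small $t$. Both paths lie in the conditional support, and the kernel depends continuously on the path. \qed

\subsection{Proof of Theorem \ref{thm:small}}\label{app:small}

Let $y\ne0$ and put $z=K_D(0,0)y\ne0$. Then $\bar f(t)=tz+O(t^2)$, and so
\[
\Phi_{0,t}(w)=w+\frac{t^2}{2\mu}F(w,zy^\top)+O(t^3).
\]
Choose $n$ with $y_n\ne0$. By (\ref{eq:rank1}), $h_{1,n}(t)\ne h_{1,n}(0)$ for all small $t>0$.

For the upper bound, apply Lemma~\ref{lem:stab} with $Y=0$. There is $\delta>0$ such that $\|f^M-p\|<\varepsilon$ and $\|K_D^M-K_D\|\le\delta$ together force $\sigma_M\|Z^M\|\ge\delta$. On $\mathcal E_M$, (G1) and (G3) bound the $\PP_L$-probability of this event by $\exp(-c/\sigma_M^2)$ for large $M$.

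For the lower bound, perturb $p(0)$ to a regular point and use Proposition~\ref{prop:steer} to find $a$ with $\|f_a-p\|<\varepsilon/2$. The field $Z_a$ depends only on the projection of $a$ onto the closed span of all features $h_{D,n}(t;A)$. By Lemma~\ref{lem:stab}, we may therefore take $a$ to be a finite combination of them. Let $a^M$ be the same combination at width $M$.

By Lemma~\ref{lem:lln}, $\|a^M\|\to\|a\|$, and $Z^M_{a^M}\to Z_a$ and $K_D^M\to K_D$ uniformly, in probability. By Lemma~\ref{lem:stab}, there is $\delta>0$ such that $\|\sigma_MZ^M-Z^M_{a^M}\|\le\delta$ implies $\|f^M-p\|<\varepsilon$, for hidden weights in a set of probability tending to one. By (G2), this event has $\PP_L$-probability at least
\[
\exp\big(-\|a^M\|^2/(2\sigma_M^2)\big)\;\PP_L(\sigma_M\|Z^M\|\le\delta).
\]
The last factor tends to one by (G1), and $\sigma_M^{-2}=M^{2b_L-1}/\sigma'^2$. \qed

\section{Initial ascent: proof of Theorem \ref{thm:coin}}\label{app:coin}

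All quantities are evaluated at $t=0$, and $K_0=h_0^\top h_0$. For a control value $E$, the feature velocities $\zeta_{l,n}=\dot h_{l,n}$ satisfy $\zeta_0=0$ and
\begin{equation}\label{eq:zeta}
\zeta_{l,n}=\phi'(u_{l,n})\Big(W_l^0\zeta_{l-1,n}+\sum_kg_{l,k}\,(K_{l-1})_{kn}\Big).
\end{equation}
They are linear in $E$. The sum is a function of $u_l$, bounded uniformly in $l$. If only $W_1$ is trained, this sum is absent for $l\ge2$ and the terms $K_Dr$ below are absent. Nothing else changes.

The layerwise argument of Lemma~\ref{lem:lln} applies to the joint Gram matrix of $h_l$ and $\zeta_l$, with $E$ ranging over the matrix units, because (\ref{eq:zeta}) grows at most linearly in its Gaussian inputs. Hence $\dot{\mathcal L}(0)$ converges in law to
\[
-r^\top\big(\sigma\xi(\zeta_D)+K_Dr\big),\qquad\text{where }z=\sigma\xi(h_D),\quad r=y-z,\quad E=\Gamma(z).
\]
Here $\xi(\zeta_D)$ is formed for fixed $E$ before $\Gamma(z)$ is substituted. Put $(U_l)_{nm}=\ip{\zeta_{l,n}}{h_{l,m}}$, and let $\Sigma_l$ be the Gram matrix of the vectors $(I-\Pi_l)\zeta_{l,n}$. Given $z$, the limit is Gaussian with
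\begin{equation}\label{eq:meanvar}
\text{mean }-r^\top(U_DK_D^{-1}z+K_Dr),\qquad\text{variance }\sigma^2r^\top\Sigma_Dr .
\end{equation}
From now on, fix a regular $z$.

\paragraph{The variance is positive.}
The function $\zeta_{1,n}(w)=\phi'(w\cdot x_n)\,x_n\cdot F(w,\Gamma(z))$ is nonzero by (\ref{eq:rank1}), and it tends to zero along generic rays. By (\ref{eq:ridge}), no nonzero combination of the $h_{1,m}$ does so. Hence $(\Sigma_1)_{nn}>0$.

Let $(\Xi_l)_{nm}=\sigma_w^2\,\E[\phi'(u_{l,n})\phi'(u_{l,m})]$. By (\ref{eq:zeta}), $\zeta_{l,n}$ is a function of $u_l$ plus
\[
\phi'(u_{l,n})\,W_l^0(I-\Pi_{l-1})\zeta_{l-1,n}.
\]
The Gaussian factors here are centered and jointly independent of $u_l$. This term is therefore orthogonal to every function of $u_l$, which gives $\Sigma_l\succeq\Sigma_{l-1}\circ\Xi_l$. By the Schur product theorem,
\begin{equation}\label{eq:schur}
\Sigma_D\succeq\Sigma_1\circ\Xi_2\circ\cdots\circ\Xi_D .
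\end{equation}
For $l\ge2$, the Gaussian vector $u_l$ is nondegenerate, so $\Xi_l\succ0$. Moreover, $\Sigma\circ\Xi\succeq\lambda_{\min}(\Xi)\operatorname{diag}(\Sigma)$ for $\Sigma\succeq0$. Thus $\Sigma_D\succ0$. The limit of $\dot{\mathcal L}(0)$ then has no atom at zero and takes both signs. So $\pi_L$ exists and lies in $(0,1)$.

\paragraph{Signal propagation.}
Let $\sigma_w>1$. We recall the argument of \citet{poole} in the form we need. The variance of $u_{l,n}$ satisfies $q_{l+1}=\sigma_w^2\,\E_{u\sim\mathcal N(0,q_l)}\phi(u)^2$. This map is increasing, and its ratio to $q_l$ decreases strictly from $\sigma_w^2$ to $0$. So $q_l$ converges to a fixed point $q_*>0$. For $u\sim\mathcal N(0,q_*)$, define
\[
\lambda_0=\sigma_w^2(\E\phi')^2,\qquad\lambda_1=\sigma_w^2\,\E[\phi\phi''+\phi'^2],\qquad\chi=\sigma_w^2\,\E\phi'^2 .
\]
Integration by parts and $q_*=\sigma_w^2\E\phi^2$ give
\[
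\lambda_0=\frac{(\E[u\phi])^2}{q_*\E\phi^2}<1,\qquad\lambda_1=\frac{\E[u\phi\phi']}{\E\phi^2}\in(0,1),\qquad\chi=\frac{q_*\E\phi'^2}{\E\phi^2}>1 .
\]
These inequalities follow, in order, from Cauchy--Schwarz, from $0<u\phi\phi'<\phi^2$ for $u\neq0$, and from the Gaussian Poincar\'e inequality. The first and third are strict because $\phi$ is nonlinear.

Let $\rho_l$ be the correlation of $u_{l,n}$ and $u_{l,m}$ for $n\neq m$, so $|\rho_1|<1$. The Hermite expansion writes $\rho_{l+1}$ as a convex combination of odd powers of $\rho_l$, and the weight of the linear term tends to $\lambda_0<1$. Hence $\rho_l\to0$. It follows that $K_l\to(q_*/\sigma_w^2)I$, that $(\Xi_l)_{nn}\to\chi$, and that $(\Xi_l)_{nm}\to\lambda_0$ for $n\ne m$.

\paragraph{The variance diverges and the mean is bounded.}
On the right of (\ref{eq:schur}), the diagonal entries tend to infinity and the others tend to zero. So the variance in (\ref{eq:meanvar}) diverges. Gaussian integration by parts in (\ref{eq:zeta}) gives
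\[
(U_l)_{nm}=\sigma_w^2\,\E[\phi''(u_{l,n})\phi(u_{l,m})]\,(U_{l-1})_{nn}+(\Xi_l)_{nm}(U_{l-1})_{nm}+O(1),
\]
uniformly in $l$. For $n=m$, the total coefficient tends to $\lambda_1\in(0,1)$, so the diagonal of $U_l$ is bounded. For $n\ne m$, the coefficient of $(U_{l-1})_{nm}$ tends to $\lambda_0<1$, so these entries are bounded too. The mean in (\ref{eq:meanvar}) is thus bounded in $D$.

The conditional probability of ascent therefore tends to $1/2$ for almost every $z$. The density of $z\sim\mathcal N(0,\sigma^2K_D)$ converges in $L^1$ as $D\to\infty$. Dominated convergence gives $\pi_L\to1/2$. \qed

\end{document}
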